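\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.05in]{geometry}
\usepackage[labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rp}{\mathbb{R}_{++}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathbf{P}}

\title{A short proof of the Min--Max formula and the two-task bounds\\
for truthful scheduling on two unrelated machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_n$ denote the best approximation ratio that a randomized monotone,
task-independent and scale-free algorithm can guarantee for the makespan of $n$
tasks on two unrelated machines. Kuryatnikova and Vera expressed $R_n$ as the
value of a Min--Max problem and, by solving large linear programs, deduced that
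$|R_2-1.505996|<10^{-6}$. We prove both statements from the definitions, with
arithmetic that can be done on a pocket calculator. The lower bound takes five
linear inequalities. The upper bound comes from a distribution in closed form,
whose analysis reduces to the signs of two quartic polynomials. The proof gives
the slightly narrower interval $1.5059956\le R_2\le 1.505996$.
\end{abstract}

\noindent Keywords: truthful scheduling, minimax optimization, randomized
algorithms, algorithmic mechanism design

\section{Introduction and main results}\label{sec:intro}

In the minimum makespan problem, $n$ indivisible tasks are divided among
unrelated machines so that the last machine finishes as early as possible. Nisan
and Ronen~\cite{NR} considered the version in which the processing times of each
machine are known only to its selfish owner. Payments can induce the owners to
report these times truthfully only if the allocation algorithm is
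\emph{monotone}. For two machines the best deterministic monotone algorithm has
approximation ratio $2$, and randomized algorithms do better~\cite{NR}.

The randomized algorithms for two machines in \cite{CDZ,KV,Lu,LY1,NR} are also
\emph{task-independent} and \emph{scale-free}: they place each task by comparing
the ratio of its two processing times with a random threshold. Following
Kuryatnikova and Vera~\cite{KV}, we call them MIS algorithms and write $R_n$ for
their best approximation ratio. The main result of~\cite{KV} is a Min--Max
formula for $R_n$, together with its consequence $|R_2-1.505996|<10^{-6}$. Our
purpose is to give a short and complete proof of this result. It has three parts.

\begin{enumerate}
\itemsep0em
\item The Min--Max formula for every $n\ge2$, see Theorem~\ref{th:minmax}.\\
We use the convexity of the makespan, as Li~\cite{Li} does, and then take one
average. Ties and symmetry need only a few lines.
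\item The bound $R_2\le1.505996$, see Section~\ref{sec:upper}.\\
We build a distribution from two functions of the form $\alpha-\beta t+\gamma/t$.
Each of them is checked by one discriminant.
\item The bound $R_2\ge1.5059956$, see Section~\ref{sec:lower}.\\
We apply a single linear inequality five times.
\end{enumerate}

The main simplification lies in the last two parts. Table~\ref{tab:compare}
compares them with the two earlier proofs. Li~\cite{Li} has recently determined
$R_2$ exactly, so our contribution is the proof and not the digits. The numerical
experiments of~\cite{KV} for $n=3,4$ are a separate application of the Min--Max
formula, and we do not reproduce them.

\begin{table}[H]
\centering\small
\caption{Proofs of $|R_2-1.505996|<10^{-6}$}\label{tab:compare}
\begin{tabular}{|l|l|l|p{6.3cm}|}
\hline
 & Lower bound & Upper bound & What has to be verified\\ \hline
\cite{KV} & 1.5059953 & 1.5059964 & a linear program on a $163\times163$ grid;
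a distribution with 200 pieces, on about 20\,000 pairs of pieces\\ \hline
\cite{Li} & 1.505995705434 & 1.50599570543445 & an exactly optimal rule; its
family of tight pairs; an enclosure of the solution of a scalar equation\\ \hline
Here & 1.5059956 & 1.505996 & five linear inequalities; two quartics\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the definitions and relates our arguments to
earlier ones. Section~\ref{sec:minmax} derives the Min--Max formula, and
Section~\ref{sec:two} applies it to two tasks. After the concluding remarks in
Section~\ref{sec:conclusion}, Section~\ref{sec:proofs} supplies two postponed
proofs. None of the proofs relies on a result from the cited papers.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $\Rp=(0,\infty)$. An instance is a matrix
$T\in\Rp^{2\times n}$, where $T_{ij}$ is the time of task $j$ on machine $i$. The
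\emph{ratio} of task $j$ is $r_j=T_{1j}/T_{2j}$. An allocation is a matrix
$X\in\{0,1\}^{2\times n}$ with exactly one $1$ in each column. It gives machine
$i$ the load $\sum_jX_{ij}T_{ij}$, and its makespan is the larger of the two
loads. The least makespan of an allocation is $M^*(T)$.

\subsection{Randomized MIS algorithms and their thresholds}\label{sec:mis}

Let $X^T$ be the output of a deterministic algorithm on $T$. The algorithm is
\emph{monotone} if $\sum_j(X^T_{ij}-X^{T'}_{ij})(T_{ij}-T'_{ij})\le0$ whenever
$T$ and $T'$ agree outside row $i$. It is \emph{task-independent} if column $j$
of $X^T$ is a function of column $j$ of $T$, for each $j$. It is
\emph{scale-free} if $X^{\lambda T}=X^T$ for all $\lambda>0$. A randomized MIS
algorithm is a random choice among deterministic algorithms with all three
properties. Its approximation ratio is the supremum over $T$ of its expected
makespan divided by $M^*(T)$, and $R_n$ is the infimum of these approximation
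ratios.

Lu~\cite{Lu} described such algorithms by thresholds, and we recall why this is
possible. By task-independence and scale-freeness, the machine that receives task
$j$ depends only on $r_j$. By monotonicity, a task on machine~1 stays there when
$T_{1j}$ decreases. Let $z_j$ be the supremum of the rational ratios at which
task $j$ goes to machine~1, with $\sup\emptyset=0$. Then the task goes to
machine~1 if $r_j<z_j$ and to machine~2 if $r_j>z_j$. If $z_j=\infty$ with
positive probability, letting $T_{1j}\to\infty$ shows that the approximation
ratio is infinite. The same holds for $z_j=0$, with $T_{2j}\to\infty$.

Thus, if the approximation ratio is finite, the \emph{threshold distribution},
that is, the law of $(z_1,\dots,z_n)$, lies in the set $\mathcal P_n$ of Borel
probability measures on $\Rp^n$. Conversely, each $\PP\in\mathcal P_n$ defines a
randomized MIS algorithm $\mathcal A^{\PP}$: draw $(z_1,\dots,z_n)$ from $\PP$,
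and give task $j$ to machine~1 exactly when $r_j<z_j$. Other algorithms with the
same threshold distribution may treat the ties $r_j=z_j$ differently.

\subsection{Connection to earlier proofs}\label{sec:literature}

The reduction of the worst case to two tasks is due to Lu and
Yu~\cite{LY1,LY2}. Kuryatnikova and Vera quote it in the form given by Chen et
al.~\cite{CDZ}. They reach the Min--Max formula by adding a perturbation theorem
for ties and an invariance theorem for permutations of tasks and machines. We
prove the reduction by convexity. The same idea, phrased through Jensen's
inequality, is Lemma~2.2 of Li~\cite{Li}. We deal with ties and permutations only
after the reduction, when they concern one explicit formula.

For two tasks, Lu~\cite{Lu} introduced correlated allocations and proved
$R_2\le1.5089$. Chen et al.~\cite{CDZ} obtained $1.5068$ with oppositely ordered
thresholds and a distribution with six pieces. Kuryatnikova and Vera showed that
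this coupling is optimal and increased the number of pieces to 200.
Proposition~\ref{prop:f} below is a version of their reduction to one univariate
function. We write it in the variables of Li~\cite[(3.1) and (3.2)]{Li}, who also
uses reciprocal thresholds~\cite[Corollary~6.5]{Li}.

Lower bounds from a few test instances go back at least to Mu'alem and
Schapira~\cite{MS}. The instances of Lu~\cite{Lu} give $R_2\ge1.505949$, as
recomputed in~\cite{KV}. Li~\cite[Section~6]{Li} certifies an optimal rule by a
family of tight pairs of tasks and characterizes $R_2$ by a scalar equation. Our
five inequalities can be viewed as a finite, approximate form of such a
certificate. Neither of our bounds requires an optimal rule or an implicitly
defined quantity.

\section{The Min--Max formula for the best approximation ratio}\label{sec:minmax}

Fix $\PP\in\mathcal P_n$, two tasks $j\ne k$ and $x,y>0$. In the corresponding
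\emph{pair instance}, task $j$ has times $(1,1/x)$, task $k$ has times $(y,1)$,
and the other tasks are left out. Placing $j$ on machine~1 and $k$ on machine~2
gives makespan~$1$. Algorithm $\mathcal A^{\PP}$ moves $j$ from this position in
the event $U=\{z_j\le x\}$, and it moves $k$ in the event $V=\{z_k>y\}$. The
makespan is $1+1/x$ if only $j$ moves, $1+y$ if only $k$ moves, and
$\max\{1/x,y\}$ if both move. Its expectation is therefore
\begin{equation}\label{eq:pair}
\phi^{\PP}_{jk}(x,y)=1+\tfrac1x\,\pr[U]+y\,\pr[V]
-\big(1+\min\{\tfrac1x,y\}\big)\,\pr[U\cap V].
\end{equation}

\begin{proposition}\label{prop:pairs}
Let $\PP\in\mathcal P_n$. Every randomized MIS algorithm with threshold
distribution $\PP$ has approximation ratio at least
$\max_{j\ne k}\sup_{x,y>0}\phi^{\PP}_{jk}(x,y)$. For $\mathcal A^{\PP}$ equality
holds.
\end{proposition}

\noindent We prove Proposition~\ref{prop:pairs} in Section~\ref{sec:proofpairs}.

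Let $\mathcal C_n\subset\mathcal P_n$ consist of the measures that are unchanged
by permuting the coordinates. For $\PP\in\mathcal C_n$ put $F(x)=\pr[z_1\le x]$
and $H(x,y)=\pr[z_1\le x,\ z_2\le y]$. The three probabilities
in~\eqref{eq:pair} are then $F(x)$, $1-F(y)$ and $F(x)-H(x,y)$. Hence every
$\phi^{\PP}_{jk}$ equals
\[
\phi^{\PP}(x,y)=1+y-\min\{1,\,1-\tfrac1x+y\}F(x)-yF(y)
+\min\{1+\tfrac1x,\,1+y\}H(x,y).
\]

\begin{theorem}[Kuryatnikova and Vera~\cite{KV}]\label{th:minmax}
For every $n\ge2$,
\[
R_n=\inf_{\PP\in\mathcal C_n}\ \sup_{x,y\in\Rp}\phi^{\PP}(x,y).
\]
\end{theorem}

\begin{proof}
For $\PP\in\mathcal C_n$, algorithm $\mathcal A^{\PP}$ has approximation ratio
$\sup\phi^{\PP}$ by Proposition~\ref{prop:pairs}. So $R_n$ is at most the
right-hand side. Conversely, take a randomized MIS algorithm with finite
approximation ratio $R$ and threshold distribution $\PP$. Let
$\mathbb Q\in\mathcal C_n$ be the law of its thresholds after an independent,
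uniformly random permutation. Formula~\eqref{eq:pair} is affine in the law of
$(z_j,z_k)$, so $\phi^{\mathbb Q}$ is the average of $\phi^{\PP}_{jk}$ over the
ordered pairs $j\ne k$. Proposition~\ref{prop:pairs} now gives
$\phi^{\mathbb Q}\le R$.
\end{proof}

\section{Bounds for two tasks}\label{sec:two}

This section proves the following bounds, which imply those of~\cite{KV} for two
tasks.

\begin{theorem}\label{th:two}
We have $1.5059956\le R_2\le1.505996$. In particular, $|R_2-1.505996|<10^{-6}$.
\end{theorem}

For a number $c>0$, consider two conditions on a function $f:\Rp\to[0,1]$:
\begin{align}
f(t)+f(1/t)&=1 &&\text{for all } t>0,\label{eq:sym}\\
sf(s)+(t-1-s)f(t)&\le c &&\text{for all } s,t>0.\label{eq:main}
\end{align}
One may think of $f(t)$ as the probability that a task is given to a machine that
needs $t$ times as long for it as the other machine.

\begin{proposition}\label{prop:f}
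\textup{(a)} If $R_2<1+c$, then some $f$ satisfies \eqref{eq:sym}
and~\eqref{eq:main}.

\noindent\textup{(b)} If a continuous non-increasing $f$ with
$\lim_{t\to\infty}f(t)=0$ satisfies \eqref{eq:sym} and~\eqref{eq:main}, then
$R_2\le1+c$.
\end{proposition}

\begin{proof}
(a) By Theorem~\ref{th:minmax}, some $\PP\in\mathcal C_2$ has $\phi^{\PP}\le1+c$.
Put $a(t)=F(1/t)$ and $b(t)=1-F(t)$. Apply \eqref{eq:pair} at $(x,y)=(1/s,t)$
with $\pr[U\cap V]\le\pr[V]$, and at $(x,y)=(1/t,s)$ with
$\pr[U\cap V]\le\pr[U]$. As $\min\{s,t\}\le s$, we get
\[
sa(s)+(t-1-s)b(t)\le c,\qquad sb(s)+(t-1-s)a(t)\le c.
\]
So $f=(a+b)/2$ satisfies~\eqref{eq:main}. It satisfies \eqref{eq:sym} because
$a(t)+b(1/t)=1$ for all $t$.

(b) By \eqref{eq:sym}, $f(t)\to1$ as $t\to0$. Hence there is a positive random
variable $z$ without atoms such that $\pr[z>t]=f(t)$. Again by \eqref{eq:sym},
$1/z$ has the same law as $z$, so the law $\PP$ of $(z_1,z_2)=(1/z,z)$ lies in
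$\mathcal C_2$. At $(x,y)=(1/s,t)$ the events in \eqref{eq:pair} are
$U=\{z\ge s\}$ and $V=\{z>t\}$. Thus
\[
\phi^{\PP}(1/s,t)=1+sf(s)+tf(t)-(1+\min\{s,t\})\,f(\max\{s,t\}).
\]
This expression is symmetric in $s$ and $t$, and for $s\le t$ it is at most $1+c$
by~\eqref{eq:main}. Theorem~\ref{th:minmax} gives $R_2\le1+c$.
\end{proof}

\subsection{Upper bound for two tasks}\label{sec:upper}

Let $c=0.505996$. Define the decreasing functions
\begin{equation}\label{eq:g}
g_1(t)=0.758432-0.35604\,t+\frac{0.098}{t},\qquad
g_2(t)=0.5-0.2262\,t+\frac{0.2262}{t},
\end{equation}
and set
\[
f(t)=\begin{cases}
\max\big\{0,\ \min\{g_1(t),g_2(t)\}\big\} & \text{for } t\ge1,\\
1-f(1/t) & \text{for } t<1.
\end{cases}
\]
Since $g_1(1)>g_2(1)=\frac12$, we have $f(1)=\frac12$. So $f$ is continuous and
non-increasing, and it satisfies~\eqref{eq:sym}. Since $g_1(\frac52)<0$, we have
$f=0$ on $[\frac52,\infty)$ and $f=1$ on $(0,\frac25]$. The next lemma, proved in
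Section~\ref{sec:prooflemma}, contains all the remaining arithmetic.

\begin{lemma}\label{lem:g}
For $i\in\{1,2\}$, $s\ge\frac25$ and $t>0$,
\[
s\big(1-g_i(1/s)\big)+(t-1-s)\,g_1(t)\le0.505996 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:two}]
By Proposition~\ref{prop:f}(b), it remains to check~\eqref{eq:main}. For
$s\le\frac25$ its left-hand side is $s(1-f(t))+(t-1)f(t)$, which is
non-decreasing in $s$. We may therefore assume $s\ge\frac25$. We may also assume
$f(s)>0$, since otherwise $f$ vanishes on $[s,\infty)$ and the left-hand side is
at most $0$. Then
\[
f(s)\le1-g_i(1/s)\quad\text{for some } i\in\{1,2\}.
\]
Indeed, for $s<1$ we have $1-f(s)=f(1/s)\ge\min_ig_i(1/s)$, and for $s\ge1$ we
have $f(s)\le g_2(s)=1-g_2(1/s)$.

If $(t-1-s)f(t)>0$, then $t>1+s$ and $0<f(t)\le g_1(t)$, so \eqref{eq:main}
follows from Lemma~\ref{lem:g}. Otherwise it suffices to show $sf(s)\le c$, and
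this follows from Lemma~\ref{lem:g} with $1+s$ in place of $t$.
\end{proof}

\subsection{Lower bound for two tasks}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:two}]
Now let $c=0.5059956$, and suppose that $R_2<1+c$. Take $f$ from
Proposition~\ref{prop:f}(a). Write \eqref{eq:main} with $(1/t,u)$ in place of
$(s,t)$, multiply by $t$ and use~\eqref{eq:sym}. This gives
\begin{equation}\label{eq:step}
f(t)\ \ge\ 1-ct+(tu-t-1)f(u)\qquad\text{for all } t,u>0.
\end{equation}
We apply \eqref{eq:step} to the five pairs in Table~\ref{tab:lower}. In the first
row $t=u$, and we solve for $f(t)$. In every later row the coefficient of $f(u)$
is positive, and we insert the bound from the row above. All bounds are rounded
down. The last row gives $f(1)>\frac12$, which contradicts~\eqref{eq:sym}.
\end{proof}

\begin{table}[H]
\centering
\caption{Five applications of \eqref{eq:step} with $c=0.5059956$}\label{tab:lower}
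\begin{tabular}{|l|l|r|l|c|}
\hline
$t$ & $u$ & $1-ct$ & $tu-t-1$ & Lower bound on $f(t)$\\ \hline
1.889 & 1.889 & $0.0441743116$ & 0.679321 & 0.13775243\\
1.893 & 1.889 & $0.0421503292$ & 0.682877 & 0.13621829\\
1.859 & 1.893 & $0.0593541796$ & 0.660087 & 0.14927010\\
2.126 & 1.859 & $-0.0757466456$ & 0.826234 & 0.04758538\\
1 & 2.126 & $0.4940044000$ & 0.126 & \textbf{0.50000015}\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The following heuristic explains the constants and is not used in the proofs.
Start at $t=1$ and repeatedly pass to the $u$ for which \eqref{eq:step} is
strongest. The resulting points $1,\ 2.126,\ 1.859,\ 1.893,\ 1.889,\dots$ settle
quickly, so five of them are enough. They also show that \eqref{eq:main} has to
be nearly tight in only two places: at $s=1$ and for $s$ close to $\frac12$. In
each place we let $sf(s)$ be a quadratic polynomial. This produces $g_2$ and
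$g_1$, respectively.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Min--Max formula for $R_n$ follows from convexity and one average. For two
tasks, a chain of five inequalities and a distribution in closed form confine its
value to an interval of length $4\cdot10^{-7}$. The upper bound relies on the
reciprocal thresholds $z$ and $1/z$, and three non-constant thresholds cannot be
pairwise reciprocal. We do not know whether comparably short arguments give tight
bounds on $R_3$ or $R_4$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:pairs}}\label{sec:proofpairs}

Consider an algorithm with threshold distribution $\PP$ and approximation ratio
$R$. Complete a pair instance by giving each of the other tasks time $\epsilon$
on both machines. The optimal makespan is at most $1+n\epsilon$. If
$\pr[z_j=x]=\pr[z_k=y]=0$, then almost surely neither $j$ nor $k$ is tied, so the
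expected makespan is at least $\phi^{\PP}_{jk}(x,y)$. Letting $\epsilon\to0$
gives $\phi^{\PP}_{jk}(x,y)\le R$. Only countably many values of $x$ and of $y$
were excluded, and \eqref{eq:pair} is continuous under limits from above in
$(x,y)$. Hence $\phi^{\PP}_{jk}\le R$ everywhere.

For the reverse inequality, run $\mathcal A^{\PP}$ on an instance $T$, scaled so
that $M^*(T)=1$. Let an optimal allocation give the set $J$ of tasks to machine~1
and the set $K$ to machine~2, and let $w^*_j$ be the time of task $j$ in this
allocation. Dividing column $j$ by $w^*_j$ turns it into $(1,1/r_j)$ if $j\in J$
and into $(r_j,1)$ if $j\in K$. It does not change the machine chosen for the
task. Let $\boldsymbol\ell_j$ be the random vector of the two loads caused by
this normalized task. The expected makespan on $T$ is then $G(\mathbf w^*)$,
where
\[
G(\mathbf w)=\mathbf E\,\Big\|\sum_{j=1}^nw_j\boldsymbol\ell_j\Big\|_\infty .
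\]
The function $G$ is convex, and $\mathbf w^*$ lies in the product of simplices
\[
\Big\{\mathbf w\ge0:\ \sum_{j\in J}w_j\le1,\ \ \sum_{k\in K}w_k\le1\Big\}.
\]
So $G(\mathbf w^*)\le G(\mathbf v)$ for some vertex $\mathbf v$. A vertex is a
$0$--$1$ vector that selects at most one $j\in J$ and at most one $k\in K$. If it
selects both, then $G(\mathbf v)=\phi^{\PP}_{jk}(r_j,r_k)$. If it selects fewer
than two tasks, complete them to a pair instance, using unselected indices with
times $(1,1)$. This is possible because $n\ge2$, and it lowers neither load. In
both cases $G(\mathbf v)\le\max_{j\ne k}\sup_{x,y>0}\phi^{\PP}_{jk}(x,y)$. \qed

\subsection{Proof of Lemma~\ref{lem:g}}\label{sec:prooflemma}

Let $c=0.505996$, and write \eqref{eq:g} as $g_i(t)=\alpha_i-\beta_it+\gamma_i/t$.
For $s\ge\frac25$ and $0<t\le\frac74$, the derivative of $(t-1-s)g_1(t)$ with
respect to $t$ is
\[
\alpha_1-2\beta_1t+(1+s)\big(\beta_1+\gamma_1/t^2\big)>\alpha_1-2.1\,\beta_1>0 .
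\]
We may therefore assume $t\ge\frac74$. The claim of the lemma is the quadratic
inequality
\[
\gamma_is^2-\big(1-\alpha_i-g_1(t)\big)s+c-\beta_i-(t-1)g_1(t)\ \ge\ 0
\]
in $s$. Since $\gamma_i>0$, it holds for all $s$ if the discriminant is negative,
that is, if
\[
Q_i(t)=t^2\Big[4\gamma_i\big(c-\beta_i-(t-1)g_1(t)\big)
-\big(1-\alpha_i-g_1(t)\big)^2\Big]
\]
is positive. Multiplying out gives, exactly,
{\small
\begin{align*}
Q_1(t)&=0.0128031984\,t^4-0.06882450688\,t^3+0.120307541504\,t^2
-0.062889344\,t-0.009604,\\
Q_2(t)&=0.1953805104\,t^4-0.82435000704\,t^3+0.853715035776\,t^2
+0.038017728\,t-0.009604.
\end{align*}}%
Substitute $t=1.88+h$ in $Q_1$ and $t=2.126+h$ in $Q_2$. Horner's scheme yields
the following coefficients, of which we show the leading digits.
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $1$ & $h$ & $h^2$ & $h^3$ & $h^4$\\ \hline
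$Q_1$ & $7.55\ldots\times10^{-8}$ & $-7.83\ldots\times10^{-7}$
 & $0.003647\ldots$ & $0.027455\ldots$ & $0.0128\ldots$\\
$Q_2$ & $1.98\ldots\times10^{-7}$ & $-1.97\ldots\times10^{-5}$
 & $0.894584\ldots$ & $0.837165\ldots$ & $0.1953\ldots$\\ \hline
\end{tabular}
\end{center}
As $t\ge\frac74$, we have $h^3\ge-0.13\,h^2$ in the first row and
$h^3\ge-0.376\,h^2$ in the second. Dropping the terms in $h^4$, we obtain
\[
Q_1\ge7\cdot10^{-8}-8\cdot10^{-7}|h|+7\cdot10^{-5}h^2,\qquad
Q_2\ge10^{-7}-2\cdot10^{-5}|h|+\tfrac12h^2 .
\]
Both right-hand sides are quadratics in $|h|$ with negative discriminant, so both
are positive. \qed

\end{document}
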